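# The number of packets that guarantees a state transfer is uncomputable, already for two-input linear systems with algebraic coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many received packets guarantee an arbitrary state transfer for a linear system with packet dropouts, whatever the arrival times and the horizon. For a real controllable system with $n$ states, $m$ inputs and positive eigenvalues, this number lies between $\lceil n/m\rceil$ and the degree $n_1$ of the minimal polynomial. With one input it is therefore $n$. We prove that with two inputs no algorithm computes it. This holds for one fixed state matrix, made of two chains of integrators, with input matrices over a fixed real number field. For integer systems with more inputs, we prove that the number cannot be approximated either. There is a constant $l$ such that, for every $K\ge l$, no algorithm separates the systems needing $l$ packets from those needing more than $K$, even when $n_1\le 2K$. It follows that under Bernoulli dropouts one cannot decide whether the probability of a state transfer is binomial at all horizons, or whether a given actuator maximizes it at all horizons. Dual results hold for state estimation. The state matrices we construct are not diagonalizable.

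## I. Introduction

A controller that reaches its plant through a lossy network acts only at the instants when a packet gets through. The usual model is

$$x(t+1)=Ax(t)+\sigma(t)Bu(t),\tag{1}$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $\sigma(t)\in\{0,1\}$ records whether the packet at time $t$ arrives. The designer does not choose the arrival times. It is therefore useful to have a test for state transfer that only counts arrivals. When the $\sigma(t)$ are independent Bernoulli variables, such a test also turns the probability of a state transfer into a binomial sum.

Dilip [1] pursued this approach for a class of diagonalizable systems. That paper gives the threshold $n$ for one input. For several inputs it gives the necessary count $\lceil n/m\rceil$ and the sufficient count $n_1$, the degree of the minimal polynomial of $A$. It leaves open the description of the successful signals between these counts, and asks for extensions to more general systems. Sufficient counts for observability from irregular samples appear in [2], [3]. The obstruction caused by eigenvalues whose ratio is a root of unity is studied in [4]. Jungers, Kundu and Heemels [5] proved that controllability of (1) is decidable when the admissible infinite signals are generated by an automaton.

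We show that the exact sufficient count is uncomputable in general. All our state matrices are *unipotent*, meaning that $1$ is their only eigenvalue. In this class one input always needs exactly $n$ packets. Two inputs, with algebraic entries, already make the problem undecidable. For integer systems with more inputs, we show that no algorithm improves the bound $n_1$ by a factor of two in the worst case, even on systems for which the true count is an absolute constant.

Our reductions start from Hilbert's tenth problem, which has been combined with linear dynamics before. The closest work is by Karimov, Kelmendi, Ouaknine and Worrell [6]. They show that it is undecidable whether some orbit starting in a given semialgebraic set meets a hyperplane a given number of times. Other results concern reachability with a nonconvex control set [7] and linear equations in which prescribed unknowns must be monomials [8]. In each case the added constraints take part in the encoding. Here states and inputs are unconstrained, and the data are just the pair $(A,B)$.

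Section II fixes the notation and quotes three classical results. Section III proves the two main theorems and applies them to probabilistic state transfer and estimation. Section IV treats actuator and sensor placement, and Section V lists the cases that remain open.

## II. Preliminaries

**Definition 1.** The *pattern* of a signal $\sigma(0),\dots,\sigma(T-1)$ is $S=\{t:\sigma(T-1-t)=1\}$. Its controllability Gramian is

$$W_S=\sum_{t\in S}A^tBB^\top (A^\top)^t .$$

The pattern is *good* if $W_S$ is invertible and *bad* otherwise. The *packet number* $N(A,B)$ is the least $k$ such that every pattern with $k$ elements is good.

A pattern is good exactly when the columns of the matrices $A^tB$, $t\in S$, span $\mathbb R^n$. This is the condition for an arbitrary state transfer under $\sigma$. Supersets of good patterns are good. If $A$ is invertible, translating a pattern does not change whether it is good.

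**Proposition 1.** *If $(A,B)$ is controllable and all eigenvalues of $A$ are positive, then*

$$\lceil n/m\rceil\le N(A,B)\le n_1 .$$

*In particular, $N(A,B)=n$ when $m=1$.*

*Proof.* A pattern with fewer than $n/m$ elements supplies fewer than $n$ columns. For the upper bound, suppose that $v^\top A^tB=0$ for $n_1$ values of $t$. Each entry has the form $\sum_i q_i(t)\lambda_i^t$, with $\lambda_i>0$ and real polynomials $q_i$ satisfying $\sum_i(1+\deg q_i)\le n_1$. By Rolle's theorem, such a function has fewer than $n_1$ real zeros unless it vanishes identically. Controllability then gives $v=0$. ∎

**Example 1.** Positivity cannot be replaced by the assumption in [1] that the eigenvalues have distinct nonzero moduli. The matrix $A=\operatorname{diag}(1,2,-3)$ satisfies $A^3=7A-6I$, so $\{0,1,3\}$ is bad for every input vector. The counts in [1] thus need a further hypothesis, and we use Proposition 1 in their place.

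We will need the following results.

**Proposition 2** (Davis, Putnam, Robinson and Matiyasevich; see [9]). *There is a polynomial $\Phi\in\mathbb Z[\omega,x_1,\dots,x_\nu]$ for which the set*

$$\mathcal H=\{\omega\in\mathbb N:\ \Phi(\omega,x)=0\text{ for some }x\in\mathbb Z^\nu\}$$

*is undecidable.*

By introducing unknowns for intermediate products, we may replace $\Phi(\omega,x)=0$ by a system of equations of degree at most two. The number of unknowns remains independent of $\omega$.

**Proposition 3** (Kamke [10]). *For every $J\ge2$ there are positive integers $N_0,H_0$ and real numbers $0<\lambda_r<\Lambda_r$, $2\le r\le J$, with the following property. Let $Z_1,\dots,Z_J$ be multiples of $H_0$, with $Z_1$ sufficiently large and $\lambda_rZ_1^r<Z_r<\Lambda_rZ_1^r$ for $2\le r\le J$. Then there are integers $x_1,\dots,x_{N_0}\ge0$ with $\sum_i x_i^r=Z_r$ for $1\le r\le J$.*

**Proposition 4** (Macaulay's bound; see [11]). *Suppose that real forms of degree at most $\delta$ in $v$ variables have no common zero in $\mathbb C^v\setminus\{0\}$. Then the ideal they generate contains every form of degree greater than $v(\delta-1)$.*

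For a finite set $S\subset\mathbb R$, we write $e_i$ and $h_j$ for its elementary and complete symmetric polynomials, and $s_r=\sum_{t\in S}t^r$ for its power sums. We write $S^\circ$ for the translate of $S$ whose elements sum to zero. The notation $[y^w]f$ means the coefficient of $y^w$ in $f$.

## III. State transfer and state estimation from a given number of packets

### A. Systems with two inputs

We first reduce the rank test to a $2\times2$ determinant. We then show that the arrival times can give the entries of this determinant independent prescribed values. Finally, we choose the input matrix so that the determinant vanishes only at solutions of a Diophantine system.

For a set $S$ with $k\ge4$ elements and an integer $d$ with $-3\le d\le k-4$, define the $2\times2$ matrix $M^d(S)$ by

$$M^d_{ab}(S)=\sum_{\substack{i,j\ge0\\ i+j=d+1+a+b}}(-1)^ie_ih_j\,\frac{(k+a-i)!}{(k+a-i+d)!},\qquad a,b\in\{0,1\}.\tag{2}$$

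Let $D\ge1$ and $k\ge D+4$. Let $g(z)=\sum_{d=-3}^{D}g_dz^{-d}$ have real coefficients, with $g_D\neq0$. On the state space

$$\mathbb R[z]/(z^{k+D+2})\ \oplus\ \mathbb R[z]/(z^{k-D-2}),$$

which has dimension $n=2k$, consider the system

$$A=\text{multiplication by }e^z,\qquad b_1=(z^Dg,\,0),\qquad b_2=(-z^D,\,1).\tag{3}$$

In the rational basis given by the powers of $e^z-1$, the matrix $A$ consists of two Jordan blocks with eigenvalue $1$. Since $z^Dg$ is a unit, $b_1$ generates the first summand. The vector $b_2$ generates the quotient by that summand. Hence the system is controllable.

**Lemma 1.** *A pattern $S$ with $k$ elements is bad for (3) if and only if*

$$\det\Big(\sum_d g_dM^d(S^\circ)\Big)=0 .$$

*Proof.* Let $E$ be the span of the functions $e^{tz}$, $t\in S$. The $2k$ vectors $A^tb_1,A^tb_2$ are dependent if and only if there are $f_1,f_2\in E$, not both zero, with

$$f_2-gf_1=O(z^{k+2}),\qquad f_2=O(z^{k-D-2}).\tag{4}$$

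These conditions are unchanged when both functions are multiplied by $e^{cz}$, so we may replace $S$ by $S^\circ$. Given the first condition, the second is equivalent to $f_1=O(z^{k-2})$.

Write $\partial=d/dz$ and $F(\partial)=\sum_i(-1)^ie_i\partial^{k-i}$. Then $E=\ker F(\partial)$. An element of $E$ is determined by its first $k$ Taylor coefficients, which are arbitrary. The series

$$\varphi(z)=\sum_{j\ge0}h_j\frac{z^{k-1+j}}{(k-1+j)!}$$

belongs to $E$, because $\sum_i(-1)^ie_ih_{r-i}=0$ for $r\ge1$. The elements of $E$ that are $O(z^{k-2})$ therefore have the basis $\varphi,\varphi'$.

A power series $f$ agrees with an element of $E$ up to $O(z^{k+2})$ exactly when $(\partial^aF(\partial)f)(0)=0$ for $a=0,1$. Also, $f_1=0$ forces $f_2=0$ in (4). Hence (4) has a nonzero solution exactly when the matrix with entries $\big(\partial^aF(\partial)(g\varphi^{(b)})\big)(0)$ is singular. Expanding the series shows that the term $z^{-d}$ of $g$ contributes (2). ∎

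Arrival times are distinct, so we need a version of Proposition 3 for distinct integers. Let $c_r$ be the moments of the semicircle distribution on $[-2,2]$. They are integers, they vanish for odd $r$, and

$$1+\sum_{r\ge1}c_ry^r=\frac{2}{1+\sqrt{1-4y^2}} .\tag{5}$$

In particular, $c_2=1$ and $c_4=2$.

**Lemma 2.** *For every $J\ge2$ there are positive integers $H,k_0$ and a number $\varepsilon>0$ with the following property. Let $k\ge k_0$, and let $\xi\in\mathbb R^J$ be within $\varepsilon$ of $c=(c_1,\dots,c_J)$. Let $R\to\infty$ along a sequence of multiples of $H$, and let $s(R)\in(H\mathbb Z)^J$ satisfy $s_r(R)/R^r\to k\xi_r$ for each $r$. Then, for large $R$, the vector $s(R)$ consists of the first $J$ power sums of $k$ distinct integers.*

*Proof.* Suppose first that $Z$ satisfies the conditions of Proposition 3 and $R<Z_1<2R$. The resulting integers $x_i$ lie in $[0,2R)$. By Prouhet's theorem [12], there are $N_0$ disjoint nonempty sets $\Sigma_i$ of positive integers with the same size $\pi_0$ and the same power sums $\pi_1,\dots,\pi_J$.

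The $k_1=N_0\pi_0$ integers $x_i+4Rj$, $j\in\Sigma_i$, are distinct and at least $4R$. Their power sums are

$$s_r=\sum_{i=0}^r\binom ri Z_i(4R)^{r-i}\pi_{r-i},\qquad Z_0=N_0 .$$

In the scaled variables $Z_r/R^r$ and $s_r/R^r$, this is a fixed affine bijection. Its inverse expresses each $Z_r$ as a rational polynomial in $s$ and $R$ with no constant term. Hence there are an integer $H$ and a nonempty open set $U\subset\mathbb R^J$ such that:

$(*)$ If $R$ is a large multiple of $H$, then every $s\in(H\mathbb Z)^J$ with $(s_r/R^r)_r\in U$ consists of the power sums of $k_1$ distinct integers, all at least $4R$.

Fix $u\in U$, and put $k'=k-k_1$. Let $a_j$, $1\le j\le k'$, be the quantiles of order $j/(k'+1)$ of the semicircle distribution. For $\theta$ in a small fixed ball about $0$, the polynomial

$$q_\theta(x)=x+\sum_{i=1}^J\theta_ix^{i-1}$$

is strictly increasing on $[-2,2]$ and maps this interval into $(-3,3)$.

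As $k'\to\infty$, the polynomial maps

$$\theta\mapsto\Big(\frac1{k'}\sum_jq_\theta(a_j)^r\Big)_{r\le J}$$

converge coefficientwise. The limit has value $c$ at $0$. Its Jacobian there is $(r\,c_{r+i-2})_{r,i}$, with $c_0=1$. This is nonsingular, because the moment matrix is positive definite. By the inverse function theorem, there is an $\varepsilon>0$ such that, for all large $k'$, the image of our ball contains the ball of radius $2\varepsilon$ about $c$.

For $k\ge k_0$, that ball contains $(k\xi-u)/k'$. We obtain distinct numbers $v_1,\dots,v_{k'}\in(-3,3)$ with power sums $k\xi-u$. For large $R$, the integers $H\lfloor Rv_j/H\rfloor$ are distinct and smaller than $4R$. Subtract their power sums from $s(R)$. The remainder lies in $(H\mathbb Z)^J$ and tends to $u$ after scaling. Now $(*)$ supplies the other $k_1$ integers. ∎

The next lemma is the main step.

**Lemma 3.** *For every $\mu\ge1$ there are positive integers $d_1<\dots<d_\mu$, $k\ge d_\mu+4$ and $Q$ such that:*

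1. *For every set $S$ of $k$ integers, the entries of the matrices $M^{d_\alpha}(S^\circ)$ lie in $Q^{-1}\mathbb Z$.*
2. *For any $2\times2$ matrices $Y^1,\dots,Y^\mu$ with entries in $Q\mathbb Z$, some set $S$ of $k$ integers with sum zero satisfies $M^{d_\alpha}(S)=Y^\alpha$ for all $\alpha$.*

*Proof.* Take the odd numbers $d_\alpha=10\mu^2+1+6\alpha$, and put $J=d_\mu+3$. Let $H,k_0,\varepsilon$ be given by Lemma 2. We construct $s_1,\dots,s_J$ as polynomials in the targets $Y$ and a large parameter $R$.

*Step 1: an integral formula.* For $d\ge1$ and integers $x\ge0$,

$$\frac{x!}{(x+d)!}=\frac1{(d-1)!}\int_0^1v^x(1-v)^{d-1}dv .$$

With $\chi_r(v)=(v^{-r}-1)/r$, we also have

$$\sum_{i,j}(-1)^ie_ih_jv^{-i}y^{i+j}=\prod_{t\in S}\frac{1-ty/v}{1-ty}=\exp\Big(-\sum_{r\ge1}s_r\chi_r(v)y^r\Big).$$

Fix $d=d_\alpha$ and $k>J$, and write

$$\langle f\rangle_a=\frac1{(d-1)!}\int_0^1v^{k+a}(1-v)^{d-1}f(v)\,dv .$$

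Then, with $w=d+1+a+b$,

$$M^d_{ab}=\Big\langle[y^{w}]\exp\Big(-\sum_rs_r\chi_ry^r\Big)\Big\rangle_a .\tag{6}$$

This is a rational polynomial in $s_1,\dots,s_w$. It is homogeneous of weight $w$ when $s_r$ has weight $r$. The coefficient of $s_w$ is $-\langle\chi_w\rangle_a\ne0$.

*Step 2: the limit of large $k$.* On $(0,1)$ we have $1-v\le\chi_r(v)\le v^{-r}(1-v)$. Comparison with beta integrals gives

$$k^{d+j}\langle\chi_{r_1}\cdots\chi_{r_j}\rangle_a\longrightarrow\frac{(d+j-1)!}{(d-1)!}\qquad(k\to\infty).$$

Substituting $s_r=k\xi_r$ in (6), we obtain the coefficientwise convergence

$$k^dM^d_{ab}\longrightarrow[y^w]\Big(1+\sum_r\xi_ry^r\Big)^{-d}.\tag{7}$$

The coefficient of $\xi_w$ in the limit is $-d$.

The limit vanishes at $\xi=c$. To see this, put $\psi_\pm=(1\pm\sqrt{1-4y^2})/2$. Then $\psi_+^d+\psi_-^d$ is a polynomial of degree at most $d$, and $\psi_-^d=O(y^{2d})$. Since $d<w<2d$, we get $[y^w]\psi_+^d=0$. By (5), this is the value of the limit at $c$.

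*Step 3: the diagonal entries.* Set $s_r=0$ for every odd $r$ other than $d_\alpha-2,\ d_\alpha,\ d_\alpha+2$. In particular, $s_1=0$. Any product of two remaining odd variables has weight greater than $J$. Hence the diagonal entries, whose weights are even, involve only the even variables. The off-diagonal entries are linear in the odd variables.

For even $r$ other than $4,\ d_\alpha+1,\ d_\alpha+3$, set $s_r=kc_rR^r$. Set

$$s_4=2kR^4+\rho,$$

where $\rho$ is a constant to be chosen. Solve the equations $M^{d_\alpha}_{00}=Y^\alpha_{00}$ and $M^{d_\alpha}_{11}=Y^\alpha_{11}$ for $s_{d_\alpha+1}$ and $s_{d_\alpha+3}$, in increasing order of the index.

Each even variable is now a rational polynomial in $(R,Y,\rho)$ with no constant term. By homogeneity,

$$s_r=k\xi^{(k)}_rR^r+\text{terms of lower degree in }R,$$

where $k\xi^{(k)}$ solves the same recursion with $R=1$, $Y=0$ and $\rho=0$. Put $\xi_r^{(k)}=0$ for odd $r$. Step 2 and induction on $r$ show that $\xi^{(k)}\to c$ as $k\to\infty$.

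Fix $k\ge\max(k_0,J+1)$ such that $\xi^{(k)}$ is within $\varepsilon$ of $c$. Then let $\rho$ be $H$ times a positive common denominator of the coefficients of these polynomials.

*Step 4: the off-diagonal entries.* We treat $d=d_1,\dots,d_\mu$ in turn. The entries $M^d_{01}$ and $M^d_{10}$ both have weight $d+2$, and they correspond to $a=0$ and $a=1$. By (6), each is the sum of terms already determined and

$$-\langle\chi_{d+2}\rangle_as_{d+2}+\langle\chi_d\chi_2\rangle_as_2s_d+\Big(\langle\chi_{d-2}\chi_4\rangle_as_4-\tfrac12\langle\chi_{d-2}\chi_2^2\rangle_as_2^2\Big)s_{d-2}.$$

Divide each of the two equations by its factor $\langle\chi_{d+2}\rangle_a$, and subtract them. This eliminates $s_{d+2}$ and leaves

$$\gamma_1s_2s_d+(\gamma_2s_4+\gamma_3s_2^2)s_{d-2}=G,\tag{8}$$

where the $\gamma_i$ are rational constants and $G$ is a known polynomial.

We claim that $\gamma_1$ and $\gamma_2$ are nonzero. Each has the form

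$$\frac{\langle\chi_i\chi_j\rangle_0}{\langle\chi_{i+j}\rangle_0}-\frac{\langle\chi_i\chi_j\rangle_1}{\langle\chi_{i+j}\rangle_1}=-\frac{\operatorname{Cov}(v,\ \chi_i\chi_j/\chi_{i+j})}{\mathbb E\,v},$$

where $v$ has density proportional to $v^k(1-v)^{d-1}\chi_{i+j}(v)$ on $(0,1)$. The function

$$\frac{\chi_{i+j}}{\chi_i\chi_j}=\frac{ij}{i+j}\Big(1+\frac1{v^{-i}-1}+\frac1{v^{-j}-1}\Big)$$

is strictly increasing. The covariance is therefore negative, which proves the claim.

Since $s_4=\rho+2s_2^2/k$, equation (8) is solved by

$$s_{d-2}=\frac{G}{\gamma_2\rho},\qquad s_d=-\frac{\gamma_3+2\gamma_2/k}{\gamma_1}\,s_2s_{d-2}.$$

Either of the two original equations then determines $s_{d+2}$. All the odd variables obtained in this way are rational polynomials in $(R,Y)$ that vanish at $Y=0$.

In $G$, earlier odd variables are multiplied by even variables of total weight at most $6\mu$. Each stage thus raises the degree in $R$ by at most $6\mu+4$. The final degree is at most $10\mu^2$, which is less than $d_1-2$. Hence $s_r=o(R^r)$ for every odd $r$ when $Y$ is fixed.

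*Step 5: integrality.* Choose a multiple $Q$ of $\rho$ such that all $s_r$ lie in $H\mathbb Z$ whenever $R$ and the entries of $Y$ lie in $Q\mathbb Z$. This is possible by the choice of $\rho$, and because the odd variables have no constant term. For fixed $Y$ we have $s_r/R^r\to k\xi^{(k)}_r$. Lemma 2 now gives statement 2.

The entries (2) are fixed rational polynomials in the elements of $S^\circ$, and these elements lie in $k^{-1}\mathbb Z$. Their denominators are therefore bounded. Replacing $Q$ by a multiple gives statement 1. ∎

**Theorem 1.** *There are an even integer $n$, an $n\times n$ matrix $A$ consisting of two Jordan blocks with eigenvalue $1$, a vector $b_2\in\mathbb Q^n$ and a real number field $\mathbb F$ for which the following problem is undecidable. Given $b_1\in\mathbb F^n$ such that $(A,[b_1\ b_2])$ is controllable, determine whether*

$$N(A,[b_1\ b_2])=n/2 .$$

*Proof.* Use the quadratic version of Proposition 2, with $\nu$ unknowns. Apply Lemma 3 with $\mu=\nu+2+\binom{\nu+2}2$, and put

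$$D=d_\mu,\qquad\kappa_0=k(k-1),\qquad\kappa_1=k(k+1),\qquad L=\kappa_0Q^2 .$$

These constants do not depend on $\omega$. They fix $A$ and $b_2$ in (3).

*Step 1: allowing bounded denominators.* Given $\omega$, form $L^\nu$ quadratic systems by substituting $r+Lx$ for $x$, where $r\in\{0,\dots,L-1\}^\nu$. If $\omega\in\mathcal H$, one of these systems has an integer solution. If one of them has a solution in $L^{-1}\mathbb Z^\nu$, then $\omega\in\mathcal H$.

It therefore suffices to compute, for each such system, a vector $b_1$ with two properties:

(i) If the system has an integer solution, then some pattern of size $k$ is bad.

(ii) If some pattern of size $k$ is bad, then the system has a solution in $L^{-1}\mathbb Z^\nu$.

An algorithm for the problem in the theorem would then decide $\mathcal H$ in at most $L^\nu$ calls.

*Step 2: construction of $b_1$.* Make all equations homogeneous of degree two with a new unknown $x_0$, and add the equation $x_0^2=1$. The equations are now affine in the products $x_ix_j$. So we can compute a rational affine space $\mathcal A$ of quadratic forms, in indeterminates $y_0,\dots,y_\nu$, such that a rational vector $x$ is a solution exactly when $(\sum_ix_iy_i)^2\in\mathcal A$. If $\mathcal A$ is empty, there is no solution and we discard the system.

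Otherwise, choose $w_0\in\mathcal A$ and a common denominator $\delta$ of its coefficients. Put $V=\mathcal A-w_0$. Let $\eta_1,\dots,\eta_\mu$ be the following polynomials, in order:

- the indeterminates $y_0,\dots,y_\nu$;
- a basis of the lattice $V\cap\delta^{-1}\mathbb Z[y]$, padded with zeros to $\binom{\nu+2}2$ elements;
- the constant $\eta_\mu=1$.

With one more indeterminate $u$, set

$$g(z)=\frac1Q\sum_{\alpha=1}^\mu\eta_\alpha z^{-d_\alpha}+uz^2+k(u^2-w_0)z^3 .$$

Let $\theta$ be the positive root of $X^{5^{\nu+2}}-2$, and let $\mathbb F=\mathbb Q(\theta)$. We obtain $b_1$ from (3) by substituting $u=\theta$ and $y_i=\theta^{5^{i+1}}$. Distinct monomials of degree at most four become distinct powers of $\theta$, with exponents below $[\mathbb F:\mathbb Q]=5^{\nu+2}$. The substitution is therefore injective on rational polynomials of degree at most four.

*Step 3: the bad patterns.* For a pattern $S$ of size $k$, put

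$$X_{ab}=\frac1Q\sum_\alpha M^{d_\alpha}_{ab}(S^\circ)\,\eta_\alpha\in\mathbb Q[y].$$

Since $e_1=h_1=0$ on $S^\circ$, formula (2) gives

$$M^{-2}=\begin{pmatrix}0&\kappa_0\\ \kappa_1&0\end{pmatrix},\qquad kM^{-3}=\begin{pmatrix}0&0\\0&\kappa_0\kappa_1\end{pmatrix}.$$

The determinant in Lemma 1 is thus the value of the polynomial

$$X_{00}\big(X_{11}+\kappa_0\kappa_1(u^2-w_0)\big)-(X_{01}+\kappa_0u)(X_{10}+\kappa_1u).$$

Its degree is at most four, so $S$ is bad exactly when it vanishes identically. Comparing the coefficients of $u^2$, $u$ and $1$, we find that this happens exactly when

$$X_{00}=1,\quad X_{01}=\kappa_0\beta,\quad X_{10}=-\kappa_1\beta,\quad X_{11}=\kappa_0\kappa_1(w_0-\beta^2)\tag{9}$$

for some $\beta\in\mathbb Q[y]$.

To prove (i), let $x$ be an integer solution with $x_0=1$, and put $\beta=\sum_ix_iy_i$. Then $w_0-\beta^2\in V\cap\delta^{-1}\mathbb Z[y]$. All four right-hand sides in (9) are therefore integer combinations of the $\eta_\alpha$. By statement 2 of Lemma 3, some set of $k$ integers satisfies (9). Any translate of it into the nonnegative integers is a bad pattern.

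To prove (ii), suppose that (9) holds. Its last equation forces $\deg\beta\le1$. Let $\sum_ix_iy_i$ be the linear part of $\beta$. The quadratic part of $X_{11}$ lies in $V$, so $(\sum_ix_iy_i)^2\in w_0+V=\mathcal A$. The second equation of (9) and statement 1 of Lemma 3 give $x_i\in L^{-1}\mathbb Z$. Finally, $x_0=\pm1$, and multiplying $x$ by $x_0$ gives the required solution. ∎

**Remark 1.** By Proposition 1, two is the smallest number of inputs for which Theorem 1 can hold with positive eigenvalues. The theorem extends to every fixed $m\ge2$, with $n/m$ in place of $n/2$: append $m-2$ separately actuated chains of length $k$. Replacing $A$ by $A/2$ preserves the good patterns, so the result also holds for stable systems.

### B. Integer systems with many inputs

With more inputs we can work over the integers and produce bad patterns far above the threshold. As in [6], we encode unknowns in the roots of a polynomial. The following lemma turns an algebraic constraint on those roots into an unconstrained linear system.

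Let $K>\nu\ge1$ and $\Psi\in\mathbb Z[x_1,\dots,x_\nu]$, and put

$$\ell_j(x)=x_0+x_1j+\dots+x_\nu j^\nu,\qquad1\le j\le K .$$

Call a pattern *special* if it is contained in $\{-\ell_1(x),\dots,-\ell_K(x)\}$ for some $x\in\mathbb C^{\nu+1}$ with $\Psi(x_1,\dots,x_\nu)=0$.

**Lemma 4.** *From $K$ and $\Psi$ one can compute a controllable integer pair $(A,B)$, with $(A-I)^{2K}=0$, such that every special pattern is bad and every other pattern of size $\nu+1$ is good.*

*Proof.* Let $\delta=\max(K,\deg\Psi)$. Homogenize $\Psi$ to a form $\tilde\Psi$ of degree $\delta$ with a new variable $w$. Put $f=\prod_j\ell_j$, which is monic of degree $K$ in $x_0$.

Let $\mathcal P$ be the space of forms of degree $E=(\nu+3)\delta$ in $x_0,\dots,x_\nu,w$ whose degree in $x_0$ is less than $2K$. Let $\tau$ be the substitution $x_0\mapsto x_0+w$. It fixes $\tilde\Psi$ and satisfies $(\tau-I)^{2K}=0$ on $\mathcal P$. Define

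$$\mathcal B=\big(\mathcal P\cap(f)\big)+\big(\mathcal P\cap(\tilde\Psi)\big),\qquad\mathcal X=\sum_{t\ge0}\tau^t\mathcal B .$$

Choose a basis of the lattice of integer forms in $\mathcal X$. Let $A$ be the matrix of $\tau$ in this basis, and let the columns of $B$ be an integer basis of $\mathcal B$. The pair is controllable by construction.

Suppose that $S$ is special, with witness $x$. Evaluation at $(x,1)$ annihilates $\tau^t\mathcal B$ for every $t\in S$. It does not annihilate $\tau^t(w^{E-K}f)$ for large $t$, so it is a nonzero functional on $\mathcal X$. Hence $S$ is bad.

Now suppose that $S=\{t_0<\dots<t_\nu\}$ is not special. By translation we may take $t_0=0$. Let $f_i$ be the divided difference of $f$, in its first variable, at the nodes $x_0+t_0w,\dots,x_0+t_iw$. Then $f_i$ is a form of degree $K-i$, and $f_0=f$. Moreover, $w^if_i$ is a linear combination of the forms $\tau^tf$, $t\in S$.

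We claim that $f_0,\dots,f_\nu,\tilde\Psi$ have no common zero other than the origin. A common zero with $w\ne0$ can be scaled so that $w=1$. All $\tau^tf$, $t\in S$, vanish there, which would make $S$ special. At a common zero with $w=0$, the form $f$ vanishes together with its first $\nu$ derivatives in $x_0$. At least $\nu+1$ of the $\ell_j$ then vanish, so $x=0$. This proves the claim.

Let $q$ be a form of degree $E-\nu$ whose degree in $x_0$ is less than $2K$. By Proposition 4,

$$q=a_0f+\sum_{i=1}^\nu a_if_i+a\tilde\Psi$$

for suitable forms $a_i$ and $a$. Divide $a_1,\dots,a_\nu,a$ by $f$, and absorb the quotients into $a_0$. These multipliers then have degree less than $K$ in $x_0$, and the identity shows that $a_0$ does too. Consequently,

$$w^\nu q=\sum_{i=0}^\nu(w^{\nu-i}a_i)(w^if_i)+w^\nu a\tilde\Psi\ \in\ \sum_{t\in S}\tau^t\mathcal B .$$

Thus $\sum_{t\in S}\tau^t\mathcal B$ contains $\mathcal P\cap(w^\nu)$. Modulo the latter space, $\tau^tb$ is a polynomial in $t$ of degree less than $\nu$, for each $b\in\mathcal B$. By interpolation, each of its values is a linear combination of its values on $S$. Hence $\sum_{t\in S}\tau^t\mathcal B=\mathcal X$, and $S$ is good. ∎

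The lemma tells us exactly which sets of bad patterns of a given size can occur.

**Corollary 1.** *Let $k\ge2$. A family of $k$-element patterns is the family of bad $k$-element patterns of a controllable integer pair with unipotent $A$ if and only if it is the zero set, among such patterns, of a symmetric, translation-invariant polynomial $\Theta\in\mathbb Z[t_1,\dots,t_k]$.*

*Proof.* For unipotent $A$, the function $\det W_S$ is a symmetric rational polynomial in the elements of $S$. It is translation invariant because $\det A=1$. Clearing denominators gives $\Theta$.

Conversely, take $K=k$, $\nu=k-1$ and $\Psi=\Theta(-\ell_1,\dots,-\ell_k)$, which does not involve $x_0$. The $\ell_j$ are independent coordinates, so the special patterns of size $k$ are exactly the zeros of $\Theta$. Now apply Lemma 4. ∎

**Theorem 2.** *There is an integer $l$ such that, for every $K\ge l$, no algorithm distinguishes between the following two cases for controllable integer pairs with $(A-I)^{2K}=0$:*

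1. $N(A,B)=\lceil n/m\rceil=l$;
2. $\lceil n/m\rceil=l$ *and* $N(A,B)>K$.

*Proof.* Take $\Phi$ from Proposition 2. After adding an unused unknown, we may assume that $\Phi$ does not involve $x_\nu$. Put $l=\nu+1$. Given $\omega$, apply Lemma 4 to

$$\Psi(x)=\prod_{r\in\{0,\dots,K!-1\}^\nu}\Phi(\omega,\,r+K!\,x).$$

Suppose that some pattern of size $l$ is special, with witness $x$. The polynomial $j\mapsto\ell_j(x)$ has degree at most $\nu$ and takes integer values at $\nu+1$ points of $\{1,\dots,K\}$. The denominators in Lagrange's interpolation formula divide $K!$, so $K!\,x$ is an integer vector. Since $\Psi(x)=0$, we get $\omega\in\mathcal H$. Hence $\omega\notin\mathcal H$ implies $N(A,B)\le l$.

If $\omega\in\mathcal H$, then $\Psi$ has an integer zero. Choose its free coordinate $x_\nu$ so large that the $\ell_j(x)$ are distinct. Then choose an integer $x_0$ so that they are all negative. The numbers $-\ell_j(x)$ form a special pattern of size $K$, so $N(A,B)>K$.

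It remains to arrange that $\lceil n/m\rceil=l$. If $n>ml$, then $N(A,B)>l$, and we already know that $\omega\in\mathcal H$. Otherwise, append $c$ separately actuated chains of integrators of length $l$, with $c$ so large that

$$l-1<\frac{n+cl}{m+c}\le l .$$

The new packet number is $\max(N(A,B),l)$. An algorithm distinguishing the two cases would therefore decide $\mathcal H$. ∎

**Corollary 2.** *Consider any algorithm that returns an upper bound on $N(A,B)$ for every controllable integer pair with unipotent $A$. For every $K\ge l$, there is such a pair with $N(A,B)=l$ and $n_1\le2K$ on which the algorithm returns more than $K$.*

*Proof.* Otherwise, comparing the output with $K$ would distinguish the two cases of Theorem 2. ∎

In particular, no computable upper bound on the packet number stays below any function of the true packet number.

### C. Probabilistic state transfer and state estimation

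Let the $\sigma(t)$ be independent, with $\Pr(\sigma(t)=1)=p$ for a fixed $p\in(0,1)$. Let $P(T)$ be the probability that an arbitrary state transfer is possible in $T$ steps. Counting columns gives

$$P(T)\le\sum_{i=\lceil n/m\rceil}^T\binom Ti p^i(1-p)^{T-i}.\tag{10}$$

**Theorem 3.** *It is undecidable whether equality holds in (10) for every $T$. This is true for the two-input systems of Theorem 1, and also for controllable integer pairs with unipotent $A$.*

*Proof.* The difference between the two sides is the total probability of the bad patterns in $\{0,\dots,T-1\}$ with at least $\lceil n/m\rceil$ elements. Every pattern has positive probability. So equality holds for all $T$ exactly when $N(A,B)=\lceil n/m\rceil$. Apply Theorems 1 and 2. ∎

For estimation, consider $x(t+1)=Ax(t)$, with the output $Cx(t)$ received when $\sigma(t)=1$. The outputs at a set of times $S$ determine $x(0)$ exactly when $S$ is good for $(A^\top,C^\top)$. Theorems 1–3 therefore hold for exact state estimation, with outputs in place of inputs.

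**Remark 2.** The algorithm of [5] decides whether every admissible infinite signal eventually permits a state transfer. We require a transfer under every finite signal with $k$ arrivals. These signals are recognized by an automaton with $k+1$ states. The analogue of the problem in [5] for finite signals is thus undecidable, even for a fixed automaton.

## IV. Consequences for optimal actuator/sensor placement

The probability $P(T)$ is a basic criterion for comparing actuators on a lossy link. Fix $A$, $b_2$ and $\mathbb F$ as in Theorem 1, and fix $p\in(0,1)$. Write $P_b(T)$ for the probability obtained with the input matrix $[b\ b_2]$.

**Definition 2.** An actuator $b$ is *uniformly optimal* if $P_b(T)\ge P_{b'}(T)$ for all $b'\in\mathbb R^n$ and all $T$.

**Theorem 4.** *For this plant:*

1. *A uniformly optimal actuator $b_*\in\mathbb F^n$ exists.*
2. *It is undecidable whether a given $b\in\mathbb F^n$ is uniformly optimal.*
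3. *There is no total computable function $T_0$ such that every $b\in\mathbb F^n$ that is not uniformly optimal satisfies $P_b(T)<P_{b_*}(T)$ for some $T\le T_0(b)$.*

*Proof.* The problem in Theorem 1 has a positive instance $b_*$, since otherwise it would be decidable. This actuator attains (10) for every $T$, which proves statement 1.

It follows that $b$ is uniformly optimal exactly when it attains (10) for every $T$. Statement 2 is then a consequence of Theorem 3.

If $T_0$ existed, we could test all patterns of size $n/2$ in $\{0,\dots,T_0(b)-1\}$ by exact arithmetic in $\mathbb F$. This would decide uniform optimality, contrary to statement 2. ∎

Transposition gives the same statements for the choice of a sensor.

**Remark 3.** These results concern exact guarantees over all horizons. For any one horizon, the good patterns can be listed, and finitely many candidate actuators can be compared. The exceptional patterns we construct are very long and, for fixed $p$, very unlikely. The theorems do not preclude accurate numerical estimates of $P(T)$.

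## V. Conclusion and future work

For controllable systems with positive eigenvalues, counting packets settles state transfer when there is one input. With two inputs and algebraic coefficients, the required count is uncomputable. For integer systems with more inputs, it cannot be approximated, and the elementary bound $n_1$ is within a factor of two of what any algorithm can certify in the worst case. The same limits apply to exact state estimation.

Our proofs leave three cases open. The first is that of diagonalizable state matrices, the setting of [1], where the rank conditions become purely exponential equations. The second is that of two inputs with rational coefficients. The third is that of one input with eigenvalues that are not all positive. It would also be useful to remove the factor of two in Corollary 2, and to find small dimensions in which undecidability already occurs. The dimensions obtained here are very large.
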